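# ONLINE BILATERAL TRADE UNDER DELAYS, WITHOUT CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online bilateral trade, a platform posts prices to a stream of seller–buyer pairs and competes with the best fixed price. A recent paper considers agents who report only acceptances, after random delays that may depend on their valuations. It obtains regret $O(T^{2/3}\sqrt{\log T}+\mu\log T)$, where $\mu$ is the sum of the two expected delays, by estimating delay tails, selecting observation windows, and eliminating prices in phases. We give a short proof of the same guarantee that needs none of these steps. The learner runs the usual upper-confidence rule and counts silence as rejection. Delays can then only lower its estimates, so the analysis has to control their effect at the best grid price alone. There, the $j$-th sample costs at most its delay divided by $j$, and summing gives $\mu\log T$. One argument covers both exogenous and valuation-dependent delays, and the only result it quotes is Hoeffding's inequality.

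## 1 INTRODUCTION

A marketplace that posts prices must often choose the next price before earlier customers have answered. If customers respond only when they accept, the marketplace cannot tell a slow acceptance from a refusal. If response times also depend on valuations, the answers already received form a biased sample.

Anonymous (2026) formalized this problem within the online bilateral trade model of Cesa-Bianchi et al. (2024). Their main result is that a learner with no knowledge of the delay distributions can achieve

$$R_T=O\Big(T^{2/3}\sqrt{\log T}+\big(\mathbb E[D^s]+\mathbb E[D^b]\big)\log T\Big).\tag{1}$$

This is their Theorem 3 for valuation-dependent delays and their Theorem 2 for exogenous delays. Each theorem has its own algorithm and four supporting lemmas. Both algorithms post the prices $0$ and $1$ to measure the delays, and then either correct the bias or wait until it is small.

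We show that the bias can be left in place. An upper-confidence argument needs two facts: the posted price is not overestimated, and the best price is not underestimated. Counting silence as rejection preserves the first fact. It breaks the second, but by an amount whose total over the horizon is a harmonic sum.

The paper has three parts.

- We match a seller and a buyer from two different rounds to obtain a single Bernoulli sample whose mean is the gain from trade (Lemma 1).
- We show that, at any fixed grid price, the expected underestimate caused by delays is at most $\mu(1+\log T)$ when summed over all rounds (Lemma 2).
- We insert this bound into the standard upper-confidence argument and obtain (1) with explicit constants (Theorem 1). Delays may also depend on the posted price and on the history.

We prove guarantee (1) in full, under weaker assumptions, by means of a different and simpler algorithm. We do not reanalyze the algorithms of Anonymous (2026), and we neither use nor reprove their separate lower bound.

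### 1.1 Related Work

**Online bilateral trade.** Cesa-Bianchi et al. (2024) established the $T^{2/3}$ rate for independent valuations with bounded densities and immediate feedback. We take two ideas from them, as does Anonymous (2026): expressing the gain from trade through a uniform random price, and scouting with such prices before running a bandit algorithm on a grid. Lemma 1 is their decomposition lemma written as a single probability. Azar et al. (2022) estimate the gain from trade without bias by offering different prices to the two agents, and our matching imitates such an offer using two rounds. Products of seller and buyer responses from different rounds also appear in Bachoc et al. (2024). For delayed feedback, Anonymous (2026) is the closest work and contains the only earlier proof of (1) that we know.

**Bandits with delayed feedback.** Our selection rule is the UCB rule of Auer et al. (2002). Lancewicki et al. (2021) show that, with $K$ arms and a fixed delay $d$, UCB computed from the *received* observations can suffer regret $\Omega(Kd)$. They handle reward-dependent delays by elimination, and Schlisselberg et al. (2026) and Han (2026) continue this line. In these three works zero rewards are also reported, so the learner knows how many reports are pending. Acceptance-only feedback withholds that number.

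Filling pending outcomes with zeros is an old idea, known in parallel tree search as virtual loss (Chaslot et al., 2008). For conversion-only feedback, Vernade et al. (2017) correct the resulting bias using a known delay distribution. Manegueu et al. (2020) use the same zero-filled average as we do, with an extra bonus based on a tail exponent. Verma et al. (2022) observe that zero-filling encourages exploration, and analyze it using a window and widened confidence intervals. What we add is the accounting in Lemma 2, which makes such corrections unnecessary here.

## 2 MODEL

We work in the setting of Anonymous (2026), with a known horizon $T\ge2$. In round $t$ the learner posts a price $P_t\in[0,1]$ to a new seller and a new buyer, whose hidden valuations are $S_t,B_t\in[0,1]$. Logarithms are natural.

**Delayed Acceptance-Only Feedback.** The agents' decisions are

$$A^s_t=\mathbb I\{S_t\le P_t\},\qquad A^b_t=\mathbb I\{P_t\le B_t\}.$$

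An agent who rejects sends nothing. An agent who accepts sends a signal, labeled with its round and side, that is delayed by $D^s_t\ge0$ for the seller and $D^b_t\ge0$ for the buyer. A signal from round $r$ with delay $D$ is available for choosing $P_t$ whenever $t>r+D$. The analysis is unchanged if it becomes available earlier.

**Gain from Trade.** For a generic valuation pair $(S,B)$, the expected gain at price $p$ is

$$g(p)=\mathbb E\big[(B-S)\,\mathbb I\{S\le p\le B\}\big]\in[0,1].$$

**Common Assumptions.** Let $\mathcal F_t$ be generated by $P_1,\dots,P_t$ and by all valuations and delays of the rounds before $t$.

- **(A1)** $S$ and $B$ are independent, and the distribution function $F_B$ is $M$-Lipschitz on $[0,1]$.
- **(A2)** Given $\mathcal F_t$, the pair $(S_t,B_t)$ has the law of $(S,B)$. Moreover, $\mathbb E[D^s_t\mid\mathcal F_t]\le\mu_s$ and $\mathbb E[D^b_t\mid\mathcal F_t]\le\mu_b$.

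We write $\mu=\mu_s+\mu_b$. The learner knows neither $M$ nor $\mu$. Within a round, the delays may depend arbitrarily on both valuations and on each other.

In both models of Anonymous (2026), each round's valuations and delays are drawn independently of the past. Both models therefore satisfy these assumptions with $\mu_s=\mathbb E[D^s]$ and $\mu_b=\mathbb E[D^b]$.

**Regret.** By (A2), the expected gain in round $t$ is $\mathbb E[g(P_t)]$. The regret against the best fixed price is thus

$$R_T=T\sup_{p\in[0,1]}g(p)-\mathbb E\sum_{t=1}^Tg(P_t).$$

## 3 ONLINE BILATERAL TRADE WITH EXOGENOUS OR VALUATION-DEPENDENT DELAYS

Fix an integer $1\le K\le T$ and set

$$Q=\Big\{\frac1K,\frac2K,\dots,1\Big\},\qquad n=\Big\lceil\frac TK\Big\rceil,\qquad w(m)=\sqrt{\frac{\log T}{m}}.$$

The learner posts $n$ random prices and then runs UCB on the grid $Q$, stopping after round $T$. The count $N_t$ and the estimate $\widehat g_t$ are defined in Step 2.

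> **Algorithm 1** MATCHED-PAIR UCB
>
> **Require:** horizon $T$, grid size $K$
>
> ◁ **Stage I: Scouting**
>
> In each round $j=1,\dots,n$, post a fresh $U_j\sim\mathrm{Unif}[0,1]$.
>
> ◁ **Stage II: Optimistic pricing**
>
> In rounds $n+1,\dots,n+K$, post each price in $Q$ once.
>
> In each later round $t$, post a price $q\in Q$ maximizing $\widehat g_t(q)+w(N_t(q))$.

**Step 1: Matched pairs.** Fix $q\in Q$, and let $\tau_j=\tau_j(q)$ be the round in which Stage II posts $q$ for the $j$-th time. For the analysis only, append imaginary rounds after round $T$ in which every grid price is posted $n$ times to fresh pairs with zero delays. Then $\tau_1,\dots,\tau_n$ always exist.

For $j\le n$, compare round $j$, which had price $U_j$, with round $\tau_j$, which had price $q$. The $j$-th *matched pair* of $q$ consists of the seller who saw the lower price and the buyer who saw the higher one. Let $Y_j(q)$ indicate that both accepted, and let $L_j(q)$ be the sum of their delays:

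$$\big(Y_j(q),\,L_j(q)\big)=\begin{cases}\big(A^s_jA^b_{\tau_j},\ D^s_j+D^b_{\tau_j}\big)&\text{if }U_j\le q,\\[3pt]\big(A^s_{\tau_j}A^b_j,\ D^s_{\tau_j}+D^b_j\big)&\text{if }U_j>q.\end{cases}$$

The first lemma says that each grid price now behaves as a Bernoulli arm.

**Lemma 1** (Matched pairs). *For each $q\in Q$, the variables $Y_1(q),\dots,Y_n(q)$ are i.i.d. Bernoulli with mean $g(q)$, and $\mathbb E[L_j(q)]\le\mu$ for every $j\le n$.*

**Step 2: Counting silence as rejection.** For $t>n+K$, let

$$N_t(q)=\#\{j\le n:\tau_j(q)<t\}\in\{1,\dots,n\}$$

be the number of matched pairs of $q$ formed before round $t$. This count stops at $n$, and feedback from further plays of $q$ is ignored.

The learner's estimate $\widehat g_t(q)$ is the fraction of these $N_t(q)$ pairs from which *both* acceptance signals have arrived. Without delays it would equal

$$\bar g_t(q)=\frac1{N_t(q)}\sum_{j=1}^{N_t(q)}Y_j(q).$$

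The $j$-th pair has weight at most $1/j$ in this average, and it is miscounted for at most $L_j(q)$ rounds. This observation accounts for the entire cost of delay.

**Lemma 2** (Total underestimate). *For each $q\in Q$, we always have $\widehat g_t(q)\le\bar g_t(q)$, and*

$$\mathbb E\sum_{n+K<t\le T}\big(\bar g_t(q)-\widehat g_t(q)\big)\le\mu(1+\log T).$$

**Step 3: Optimism.** We apply the first part of Lemma 2 to the posted price and the second part to the best grid price. Since the second part is used for one price only, the delay term carries no factor of $K$.

**Theorem 1.** *Under (A1) and (A2), Algorithm 1 satisfies*

$$R_T\le\frac{(M+1)T}{K}+6\sqrt{KT\log T}+K+5+\mu(1+\log T).$$

*In particular, for exogenous or valuation-dependent delays with unknown distributions, the choice $K=\lceil T^{1/3}\rceil$ gives*

$$R_T=O\Big(T^{2/3}\sqrt{\log T}+\big(\mathbb E[D^s]+\mathbb E[D^b]\big)\log T\Big),$$

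*where the constant depends only on $M$.*

Appendix A contains the complete proofs.

## 4 CONCLUSION AND DISCUSSION

Guarantee (1) does not require learning anything about the delays. Their effect on the estimates has a known sign and is bounded on every sample path. Only their means enter the final expectation, which is why dependence on valuations needs no separate treatment.

The same proof gives slightly more than (1). Taking $K=\lceil(T/\log T)^{1/3}\rceil$ improves the first term to $O(T^{2/3}(\log T)^{1/3})$. Also, (A2) admits history-dependent delays with bounded conditional means. This includes bounded delays chosen by an adversary who sees the past and the current valuations, and so addresses part of a question raised by Anonymous (2026).

**Future Directions.** The lower bound of Anonymous (2026) has order $\max\{T^{2/3},\mu\}$ when $M$ is sufficiently large and $\mu\le T$. We do not know whether an equally short argument can remove the remaining logarithmic factors.

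## A OMITTED PROOFS

### A.1 Proof of Lemma 1

*Proof.* The event $\{\tau_j=t\}$ belongs to $\mathcal F_t$. Splitting on the value of $\tau_j$ shows that (A2) also holds at the random round $\tau_j$. Hence each entry of the chronological list

$$U_1,\ (S_1,B_1),\ \dots,\ U_n,\ (S_n,B_n),\ (S_{\tau_1},B_{\tau_1}),\ \dots,\ (S_{\tau_n},B_{\tau_n})$$

is independent of the earlier entries, and each valuation pair has the law of $(S,B)$. The variable $Y_j(q)$ is a fixed function of $U_j$, $(S_j,B_j)$ and $(S_{\tau_j},B_{\tau_j})$, so the $Y_j(q)$ are i.i.d.

Given $U_j$, the matched seller and buyer have independent valuations, so by (A1) their joint law is that of $(S,B)$. With $U$ uniform on $[0,1]$ and independent of $(S,B)$,

$$\mathbb E[Y_j(q)]=\Pr\big(S\le\min\{U,q\},\ \max\{U,q\}\le B\big)=\Pr\big(S\le q\le B,\ S\le U\le B\big)=g(q),$$

where the last step integrates over $U$.

Finally, $U_j$ determines which two agents are matched, and it is drawn before either of them arrives. By (A2), their delays have means at most $\mu_s$ and $\mu_b$ given $U_j$. Thus $\mathbb E[L_j(q)]\le\mu$. □

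### A.2 Proof of Lemma 2

*Proof.* Only agents who accept send signals, so $\widehat g_t(q)\le\bar g_t(q)$.

Suppose pair $j$ contributes to $\bar g_t(q)$ but not to $\widehat g_t(q)$. Then $j\le N_t(q)$, equivalently $\tau_j<t$. Both of its signals were sent by round $\tau_j$ and at least one is still missing, so $t\le\tau_j+L_j(q)$. Since $1/N_t(q)\le1/j$,

$$\bar g_t(q)-\widehat g_t(q)\le\sum_{j=1}^n\frac{\mathbb I\{\tau_j<t\le\tau_j+L_j(q)\}}{j}.$$

Summing over $t$ gives at most $\sum_{j\le n}L_j(q)/j$. By Lemma 1 and $n\le T$, this has expectation at most $\mu(1+\log T)$. □

### A.3 Proof of Theorem 1

*Proof.* Let $q^\star$ maximize $g$ on $Q$.

*Discretization.* Given $p\in[0,1]$, let $q$ be the smallest grid price with $q\ge p$. A pair with positive gain at $p$ has $B>0$, and it has the same gain at $q$ unless $p\le B<q$. By (A1), $g(p)-g(q)\le\Pr(B>0,\ p\le B<q)\le M/K$. Therefore

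$$R_T\le\frac{MT}{K}+\mathbb E\sum_{t=1}^T\big(g(q^\star)-g(P_t)\big).\tag{2}$$

*Concentration.* Hoeffding's inequality (Hoeffding, 1963) states that the average of $m$ i.i.d. $[0,1]$-valued variables differs from its mean by more than $x$ with probability at most $2e^{-2mx^2}$. Using Lemma 1, apply it to $Y_1(q),\dots,Y_m(q)$ with $x=w(m)$, and take a union bound over the $Kn\le2T$ choices of $q\in Q$ and $m\le n$. We obtain an event $\mathcal E$ with $\Pr(\mathcal E^c)\le4/T$ on which

$$|\bar g_t(q)-g(q)|\le w(N_t(q))\qquad\text{for all }q\in Q\text{ and }n+K<t\le T.\tag{3}$$

*Optimism.* Let $b_t=\bar g_t(q^\star)-\widehat g_t(q^\star)\ge0$. On $\mathcal E$, for $n+K<t\le T$,

$$g(q^\star)-b_t\ \le\ \widehat g_t(q^\star)+w(N_t(q^\star))\ \le\ \widehat g_t(P_t)+w(N_t(P_t))\ \le\ g(P_t)+2w(N_t(P_t)).\tag{4}$$

The first inequality is (3), the second is the choice of $P_t$, and the third uses $\widehat g_t\le\bar g_t$ and then (3).

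*Summation.* Posting a price increases its count until the count reaches $n$. So each price is posted at most once at each count $m<n$. Since $n-1\le T/K\le n$,

$$\sum_{n+K<t\le T}w(N_t(P_t))\le K\sum_{m=1}^{n-1}w(m)+Tw(n)\le2K\sqrt{(n-1)\log T}+T\sqrt{\frac{\log T}{n}}\le3\sqrt{KT\log T}.$$

Every round costs at most $1$. We use this for the first $n+K$ rounds and on $\mathcal E^c$, and use (4) otherwise. On every sample path,

$$\sum_{t=1}^T\big(g(q^\star)-g(P_t)\big)\le n+K+6\sqrt{KT\log T}+\sum_{n+K<t\le T}b_t+T\,\mathbb I\{\mathcal E^c\}.$$

The sum of the $b_t$ has expectation at most $\mu(1+\log T)$ by Lemma 2, and the last term has expectation at most $4$. Substituting into (2) and using $n\le T/K+1$ proves the theorem. □
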